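# Sharp Lookahead Thresholds in ω-Regular Delay Games with Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** What is lookahead worth when the input is partly random? We study delay games with ω-regular winning conditions in which one player picks dice with rational probabilities and the other player's lookahead shows her how they fall. Constant lookahead, which suffices without dice, is then no longer enough. The *limit value* of a lookahead function $g$ is the winning probability she can approach if she may add any constant to $g$. We prove that it depends only on whether $g$ is bounded and on the rate $\liminf g(n)/\log n$, unless this rate is one of finitely many thresholds. Away from the thresholds the limit value is rational and computable, and the threshold for reaching a given rational probability can be computed to any precision. Consequently, logarithmic lookahead with a large enough factor has the best possible limit value. Finite-state strategies with a fixed block length may miss this value entirely, while finite-state strategies that choose their own blocks attain it.

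## 1 Introduction

What is lookahead worth when the input is partly random? In a delay game, Player $O$ has to answer an infinite input word letter by letter, and she may inspect some of the future input before each answer. For an adversarial input and an ω-regular winning condition, the answer is well understood. If any lookahead lets her win, then a constant one does [13]. An exponential constant suffices, and the winner can be determined in exponential time [15]. Zimmermann's theory of finite-state strategies [22] builds on this collapse: it cuts the input into blocks of one fixed length and replaces each block by a finite summary.

Randomness destroys the collapse. Suppose that Player $O$ must always predict the next bit of a random stream in which the bits are separated by pauses of geometrically distributed length. With constant lookahead she almost surely fails at some point. However, the longest pause among the first $n$ letters has length $\Theta(\log n)$, so a lookahead of $c\log n$ plus a large constant lets her win with probability close to one, provided $c$ is large enough. Thus the growth of the lookahead matters, down to a constant factor. If the input is also partly adversarial, there are games that she loses almost surely with every constant lookahead, but in which any unbounded lookahead helps, however slowly it grows.

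We show that these two phenomena essentially describe all ω-regular games. In our model, Player $I$ produces each input letter by choosing a die and rolling it, so classical delay games are those in which every die has one face. We consider every delay function and measure it by its limit value, i.e., we allow an arbitrarily large initial lookahead. Theorem 1 states the following.

- All bounded lookahead functions have the same limit value.
- For unbounded $g$, the limit value is a step function of $\liminf g(n)/\log n$ with finitely many rational steps. No claim is made at the jumps, where the rate does not determine the value.
- The values can be computed exactly, and the rate needed for a given rational winning probability can be computed to any precision.

So an algorithm can determine how much lookahead a specification needs, including the leading constant. To the best of our knowledge, not even the best winning probability over all delay functions was known to be computable.

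Summaries alone cannot prove this, since two blocks with the same summary can have very different probabilities. We therefore let Player $O$ decide where the blocks end, which turns lookahead into a growing deadline in a finite stochastic game. The main technical step is that the time for which she can keep a deadline $d$ has a computable exponential growth rate in $d$.

After fixing notation in Section 2, we state the theorem and present the reduction in Section 3. Section 4 solves the resulting games. In Section 5, we draw the consequences for finite-state strategies, and Section 6 lists what remains open.

**Related Work.** Delay games go back to Hosch and Landweber [14]. The closest results are those of Holtmann, Kaiser, and Thomas [13], Klein and Zimmermann [15], and Winter and Zimmermann [19, 22], from which we take the summaries. All of them concern adversarial inputs. For such inputs, unbounded lookahead is known to help for some non-regular conditions [21]. Fränzle et al. [10] study randomized strategies under constant delay in games without chance moves. Merlis [16] and Pla et al. [17] study Markov decision processes in which random outcomes are revealed a fixed number of steps ahead, with reward objectives and no adversary. Stochastic models with bounded deadlines appear in [3, 5].

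Several of our tools are borrowed. Letting the delaying player decide when to answer is familiar from uniformization [4, 9]. Our qualitative analysis follows Zielonka's recursion [20], and the passage to values is a value-class argument in the spirit of Gimbert and Horn [11]. Semialgebraic asymptotics were introduced to stochastic games by Bewley and Kohlberg [1]. Logarithmic thresholds are classical for longest runs [8] and for simulated annealing [12].

## 2 Preliminaries

Logarithms are binary, and $1/0=\infty$ and $1/\infty=0$. The *rate* of a non-decreasing function $h\colon\mathbb N\to\mathbb N$ is $\operatorname{rate}(h)=\liminf_n h(n)/\log n\in[0,\infty]$.

**Parity Automata.** We fix a deterministic complete parity automaton $\mathfrak A$ over $\Sigma_I\times\Sigma_O$ with state set $Q$ and initial state $q_I$. A transition has the color of its source, all colors are at least $2$, and a run is accepting if the largest color occurring infinitely often is even.

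The *summary* $r_w$ of $w\in\Sigma_I^+$ maps a state $q$ to the set of pairs $(q',m)$ such that some run with input component $w$ leads from $q$ to $q'$ and has largest color $m$ [22]. For the empty word, let $r_\varepsilon(q)=\{(q,1)\}$. There are exponentially many summaries, and $r_{wa}$ is determined by $r_w$ and $a$.

**Delay Games.** Under a delay function $f$, Player $I$ supplies $f(i)\ge1$ letters in round $i$ and Player $O$ supplies one. We work with the *lookahead function* $g(i)=\sum_{j\le i}(f(j)-1)$. The lookahead functions are exactly the non-decreasing maps $\mathbb N\to\mathbb N$. A *strategy with lookahead $g$* is a map $\tau\colon\Sigma_I^\omega\to\Sigma_O^\omega$ such that $\tau(\alpha)(i)$ depends only on $\alpha(0)\cdots\alpha(i+g(i))$.

**Stochastic Games.** An *arena* is a finite directed graph without dead ends whose vertices belong to Player $O$, Player $I$, or chance. The edges leaving a chance vertex carry positive rational probabilities. We write $N$ for the number of vertices and $p\le 1/2$ for a positive rational lower bound on these probabilities. Strategies are deterministic. For a set $\Psi$ of plays, $\operatorname{val}_v(\Psi)$ is the supremum over the strategies of Player $O$ of the infimum over those of Player $I$ of the probability of $\Psi$ from $v$.

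A *subarena* is a set of vertices that contains a successor of each of its vertices and all successors of its chance vertices. We treat it as an arena. It is a *$P$-trap* if no edge of Player $P$ leaves it.

The *attractor* $\operatorname{Attr}_P(X)$ is the least superset of $X$ that contains every vertex of Player $P$ or chance with some successor in it, and every vertex of the opponent with all successors in it. From the attractor, Player $P$ can reach $X$ within $N$ moves with probability at least $p^N$. Its complement is a $P$-trap.

We often use the conditional Borel–Cantelli lemma: almost surely, an adapted sequence of events occurs infinitely often if the sum of their conditional probabilities diverges.

**Semialgebraic Sets.** Here, a set is *semialgebraic* if it is first-order definable in $(\mathbb R,+,\cdot,<)$. The theory of this structure is decidable [18]. A semialgebraic function $(0,1)\to[0,1]$ either vanishes near $0$ or is $\Theta(\xi^r)$ as $\xi\to0$ for a rational $r\ge0$ (see, e.g., [2]). Hence, one can decide which case holds and find $r$ by enumeration.

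## 3 What is Lookahead Worth in a Stochastic Delay Game?

A *stochastic delay game* consists of $\mathfrak A$, a partition of $\Sigma_I$ into *dice*, and positive rationals $\mu(a)$ for $a\in\Sigma_I$ that sum to one on each die. To produce a letter, Player $I$ picks a die, and one of its faces is drawn according to $\mu$.

Against a fixed strategy $\tau$, the moves of Player $O$ are determined by the input. So a strategy $\sigma$ for Player $I$ is just a map from $\Sigma_I^*$ to dice, and it induces a measure $\Pr^\sigma$ on $\Sigma_I^\omega$. The *guarantee* of $\tau$ is
$$\inf_\sigma\ \Pr{}^{\sigma}\left\{\alpha \;\middle|\; \tbinom{\alpha}{\tau(\alpha)}\in L(\mathfrak A)\right\}.$$
The *limit value* $\operatorname{Val}(g)$ is the supremum of the guarantees of the strategies with lookahead $g+K$, over all $K\in\mathbb N$. Thus, as in the classical problem, the initial lookahead is free.

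### 3.1 Limit Values and Thresholds

If every die has one face, then $\operatorname{Val}(g)$ does not depend on $g$ [13]. In general it does.

**Example 1.** There is one die, which shows $*$ with probability $\lambda\in(0,1)$ and a fair bit otherwise. At every position, Player $O$ has to output the first bit at or after that position, if there is one.

With lookahead $g+K$, she can keep the probability of an error below $\sum_i\lambda^{g(i)+K}$. So $\operatorname{Val}(g)=1$ if $\sum_i\lambda^{g(i)}$ converges.

Suppose the sum diverges. Cut the input after every bit, and let the $j$-th piece start at position $i_j$. Given the earlier pieces, she errs at $i_j$ with probability at least $\lambda^{g(i_j)+K+1}/2$. Almost surely $i_j=O(j)$, and $g$ is monotone, so these probabilities have infinite sum. Hence $\operatorname{Val}(g)=0$.

Thus, the value jumps at rate $1/\log(1/\lambda)$. At exactly this rate, the series may converge or diverge.

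**Example 2.** Add a second die with the single face $\#$. An input is well-formed if it is a concatenation of factors, each consisting of a positive number of $\#$'s, any number of $*$'s, and a bit. Player $O$ accepts or declines a factor at its first position, and she guesses its bit at the first position after the $\#$'s. She wins if the input is not well-formed, or if she accepts infinitely many factors and guesses all accepted ones correctly.

If $g+K\le d$, Player $I$ starts each factor with $\#^{d+1}$ and then rolls the other die until a bit appears. Each accepted factor causes an error with conditional probability at least $\lambda^{d+1}/2$. So $\operatorname{Val}(g)=0$ for bounded $g$.

If $g$ is unbounded, she postpones her $j$-th acceptance until $g$ has reached $j$. She then errs with probability at most $\sum_j\lambda^{j+K}$, so $\operatorname{Val}(g)=1$.

Letting an initial roll select among several such games produces any number of jumps. Our main result says that nothing else happens.

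**Theorem 1.** *For every stochastic delay game there are $m\ge0$, rationals $v_{\rm bd}\le v_0<v_1<\dots<v_m$, and real thresholds $0<c_1<\dots<c_m<\infty$ such that, for every lookahead function $g$:*

1. *If $g$ is bounded, then $\operatorname{Val}(g)=v_{\rm bd}$.*
2. *If $g$ is unbounded and $\operatorname{rate}(g)$ is not a threshold, then $\operatorname{Val}(g)=v_i$, where $i$ is the number of thresholds below $\operatorname{rate}(g)$.*

*From the game, one can compute $v_{\rm bd}$, $v_0$, $v_m$, and the limit value at any given positive rational rate that is not a threshold. Given a rational $r\in(v_0,v_m]$, one can compute to any precision the threshold $c_i$ with $v_{i-1}<r\le v_i$.*

### 3.2 Checkpoint Games

A *checkpoint arena* is an arena with vertex set $V$, a coloring by positive integers, and a set $C$ of vertices of Player $I$ called *checkpoints*. We require that all other vertices have color $1$ and that each vertex of Player $O$ has at most one successor outside $C$. Subarenas inherit these properties. We write $\mathrm{Par}$ for the parity condition.

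A *deadline* is a non-decreasing function $\ell\colon\mathbb N\to\mathbb N$. A play *meets* $\ell$ if, for every $n$, it has a checkpoint at one of the positions $n+1,\dots,n+\ell(n)$. By monotonicity, it suffices to check this for $n=0$ and for the positions of checkpoints. Let
$$W_v(\ell)=\sup_K\ \operatorname{val}_v(\mathrm{Par}\cap\{\text{plays meeting }\ell+K\}).$$
Let $\operatorname{gap}_n$ be the length of the longest checkpoint-free infix among the first $n$ vertices of a play. We use the prefix-independent conditions
$$\Phi_{\rm bd}=\{\sup\nolimits_n\operatorname{gap}_n<\infty\},\qquad \Phi_c=\{\liminf\nolimits_n\operatorname{gap}_n/\log n\le c\}\quad(c\in[0,\infty]).$$

For $k\ge1$, we define a checkpoint arena $G_k$ in which Player $O$ stays $k$ blocks behind and chooses where the blocks end. A configuration $(q,r_1,\dots,r_k,s)$ consists of the state reached on the answered part of the input, the summaries of $k$ closed but unanswered blocks, and the summary of the open block. Each input letter takes three moves:

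1. Player $I$ picks a die.
2. Chance picks a face, and $s$ is updated.
3. Player $O$ either *waits*, which changes nothing, or *cuts*. To cut, she picks $(q',m)\in r_1(q)$ and moves to a checkpoint of color $m$ with configuration $(q',r_2,\dots,r_k,s,r_\varepsilon)$.

A vertex stores the configuration together with the die, face, or color just chosen. The initial vertex $v_I$ is a checkpoint of color $1$ with configuration $(q_I,r_\varepsilon,\dots,r_\varepsilon)$.

Each choice $(q',m)$ stands for an output block realizing it. So a play is in $\mathrm{Par}$ if and only if it has infinitely many cuts and the resulting run of $\mathfrak A$ is accepting.

**Lemma 1.** *Let $g$ be a lookahead function and consider $G_k$.*

1. *If $g$ is bounded, then $\operatorname{Val}(g)\le\operatorname{val}_{v_I}(\mathrm{Par}\cap\Phi_{\rm bd})$. If $c\ge 3\operatorname{rate}(g)/k$, then $\operatorname{Val}(g)\le\operatorname{val}_{v_I}(\mathrm{Par}\cap\Phi_c)$.*
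2. *There is a deadline $\ell$ of rate $3\operatorname{rate}(g)/(k+1)$, unbounded if $g$ is, with $\operatorname{Val}(g)\ge W_{v_I}(\ell)$.*

*Proof.* 1.) Let $\tau$ have lookahead $g+K$. Player $O$ cuts after $n_1,n_2,\dots$ letters, where $n_0=0$ and $n_{j+1}=n_j+\lceil(g(n_j)+K+1)/k\rceil$. The block between $n_j$ and $n_{j+1}$ has to be answered after $n_{j+k+1}\ge n_{j+1}+g(n_{j+1})+K+1$ letters. By then the output of $\tau$ on this block is determined, and she picks the corresponding pair. This strategy has the guarantee of $\tau$, and all its plays satisfy $\operatorname{gap}_n\le3g(n)/k+O(1)$.

2.) Let
$$h(n)=\min\{n,\lfloor g(\lfloor n/3^k\rfloor)/(k+1)\rfloor\}\qquad\text{and}\qquad\ell(n)=3h(\lfloor n/3\rfloor).$$
Consider a play meeting $\ell+K$ and let $i\ge K$. Put $t_0=i$, and let $t_1,\dots,t_{k+1}$ be the numbers of letters read at the next $k+1$ cuts. Then $t_{j+1}\le t_j+h(t_j)+K\le3t_j$. Hence $h(t_j)\le g(i)/(k+1)$ for $j\le k$, and position $i$ is answered after $t_{k+1}\le i+g(i)+(k+1)K$ letters. Positions below $K$ are answered no later than position $K$.

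So a strategy in $G_k$ yields a strategy with lookahead $g+K'$, for some $K'$ depending on $K$, which outputs a default letter whenever an answer is late. It wins whenever the play in $G_k$ is in $\mathrm{Par}$ and meets $\ell+K$. ∎

The two directions differ by the factor $(k+1)/k$, which we will let tend to one.

## 4 Computing Values and Thresholds

In the first three subsections, we fix an arbitrary checkpoint arena. We first ignore the colors and ask for how long Player $O$ can keep a constant deadline. Then we determine where she wins with probability close to one, and from this we compute the values.

### 4.1 Exponents

A *leg* of a play leads from a checkpoint to the next one, or is the infinite remainder if there is none. It is *$d$-long* if it has more than $d+1$ moves.

For $y\in\mathbb R^V$, let $(By)(v)$ be the minimum, maximum, or average of $y$ over the successors of $v$, according to whether $v$ belongs to Player $O$, Player $I$, or chance. Let $\bar By$ agree with $y$ on $C$ and with $By$ elsewhere.

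A *potential* is a vector $y\in[0,1]^V$ that is $1$ outside $C$ and $0$ at some checkpoint. For $v\in C$, the number $(B\bar B^dy)(v)$ is the value of playing one leg from $v$, where Player $O$ pays $1$ if the leg is $d$-long and pays the potential of its last vertex otherwise. Define
$$\eta_d=\min_{y\text{ potential}}\ \max_{v\in C}\ (B\bar B^dy-y)(v),$$
and $\eta_d=1$ if $C=\emptyset$. Then $0\le\eta_d\le1$. Since $\bar By\le y$ for every potential, $\eta_d$ is non-increasing in $d$.

**Lemma 2.**

1. *If $C\neq\emptyset$, Player $O$ has a strategy from some checkpoint such that, for every $n$, the probability of a $d$-long leg among the first $n$ legs is at most $n\eta_d$.*
2. *If $\eta_d>0$, then from every vertex Player $I$ can produce, with probability at least $1/2$, a sequence of $d+1$ consecutive non-checkpoints within $(d+1)\lceil2/\eta_d\rceil$ moves.*

*Proof.* 1.) Take an optimal potential, start at one of its zeros, and play each leg optimally. Consider the potential of the current checkpoint, replaced by $1$ forever after a $d$-long leg. Its expectation grows by at most $\eta_d$ per leg.

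2.) For $v\in C$, let $u_j(v)$ be the value of the finite game in which Player $O$ receives the minimum of $j$ and the index of the first $d$-long leg, counting from one. For $j\ge1$, let $u=\max_C u_j$, and let $y$ be the potential that equals $1-u_j/u$ on $C$. On $C$ we have
$$B\bar B^dy=1-(u_{j+1}-1)/u\le y+1/u,$$
so $u\le1/\eta_d$. Take $j=\lceil2/\eta_d\rceil$. By Markov's inequality, Player $I$ can make one of the first $j-1$ legs $d$-long with probability at least $1/2$. From a non-checkpoint, he first waits at most $d$ moves for a checkpoint, and is done if none appears. ∎

**Theorem 2.** *The exponent $\theta=\lim_{d\to\infty}\frac1d\log\frac1{\eta_d}\in[0,\infty]$ exists, and it is infinite if and only if $\eta_d=0$ for some $d$. One can decide whether $\theta=0$ and whether $\theta=\infty$, and otherwise compute $\theta$ to any precision.*

To prove this, we replace a large number of iterations of $\bar B$ by one semialgebraic condition.

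A *policy* $\pi$ fixes a successor for each vertex of Player $O$. Let $P_\pi$ be $\bar B$ with these choices in place of the minima. It is the operator of a Markov decision process controlled by Player $I$. The *actions* at one of his non-checkpoint vertices are its outgoing edges. Every other vertex has a single action: its distribution, the edge chosen by $\pi$, or a self-loop in the case of a checkpoint.

Fix a multiple $J$ of $N$ with $(1-p^N)^{J/N}\le p/16$. The point of the next lemma is that the overhead $NJ$ does not depend on $m$.

**Lemma 3.** *Let $P=P_\pi$, let $m\ge1$, and let $M=m+NJ$. One can compute a semialgebraic set $\mathcal R_\pi\subseteq(0,1)\times\mathbb R^V\times\mathbb R^V$ such that the following hold for all sufficiently large $t$, all $y$ with $Py\le y$, and all $z$:*

1. *$(2^{-t},y,P^{mt}y)\in\mathcal R_\pi$, and $(\xi,y,y)\in\mathcal R_\pi$ for every $\xi$.*
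2. *If $(2^{-t},y,z)\in\mathcal R_\pi$, then $P^{Mt}y\le z$.*

*Proof.* Consider a triple $(x,E,x')$ of two vertices and a set of actions. Its *region* consists of the vertices on paths from $x$ to $x'$ that use only actions in $E$. Let $S(t)$ be the largest probability, over all starting vertices and strategies, of making $t$ moves inside the region with actions in $E$. As $S$ is submultiplicative, $\rho=\lim S(t)^{1/t}$ exists and $S(t)\ge\rho^t$. If the region has a cycle using $E$, then $\rho\ge p$, and we call the triple *cyclic*. Otherwise $S(N)=0$.

The number $\rho$ is effectively algebraic. Indeed, $S(t)$ is the largest entry of $L^t\mathbf 1$, where $L$ is the monotone, homogeneous, subadditive operator of one move in the region. So $\rho$ is the infimum of the $\lambda>0$ for which some positive vector $u$ satisfies $Lu\le\lambda u$. Such a $u$ gives $S(t)=O(\lambda^t)$, and for $\lambda>\rho$ one can take $u=\sum_t\lambda^{-t}L^t\mathbf 1$.

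For each cyclic triple, compute a rational $\kappa$ with $\log\frac1\rho<\kappa<\log\frac1\rho+\frac1M$. For large $t$ and $\xi=2^{-t}$,
$$\xi^{\kappa}\le p^{2N}S(t),\qquad S(t)\le\xi^{\kappa-1/M},\qquad \xi^{-\kappa}\le(2/p)^t.\tag{1}$$

An *itinerary* is a sequence $x_0,E_1,x_1,\dots,E_j,x_j$ with $m\le j\le M$ in which every $(x_{h-1},E_h,x_h)$ is cyclic. We write $S_h$ and $\kappa_h$ for the data of this triple. Given $y$ and $z$, put $w=y-z$. The *slack* of an action at $v$ is $z(v)$ minus the expectation of $z$ after the action, and $\operatorname{sl}(E)$ is the largest slack in $E$. Let $(\xi,y,z)\in\mathcal R_\pi$ if the following hold:

- (R1) $Pz\le z\le y$. In particular, slacks are non-negative.
- (R2) There is no non-empty subset of $\{v\mid w(v)>0\}$ in which Player $I$ can surely keep the play.
- (R3) Every itinerary has an index $h\in\{1,\dots,j\}$ with $\operatorname{sl}(E_h)\ge\xi^{1+\kappa_h+\dots+\kappa_j}\,w(x_j)$.

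This set is semialgebraic, and it contains $(\xi,y,y)$ if $Py\le y$.

Write $X_s$ for the vertex after $s$ moves. For a strategy and a bounded stopping time $T$, let $A$ be the expected total slack of the actions taken before $T$. Telescoping gives
$$A=z(X_0)-\mathbb E\,z(X_T).\tag{2}$$

1.) Let $z=P^{mt}y$. Then (R1) follows from $Py\le y$. Suppose a set violates (R2). Since $Py\le y$, Player $I$ can even stay in the part of this set where $y$ is minimal. There, $z\ge y$, a contradiction.

For (R3), fix an itinerary and start in $x_0$. Player $I$ proceeds in stages $h=1,\dots,j$, using only actions in $E_h$ during stage $h$. He follows a shortest path to a vertex attaining $S_h(t)$, stays in the region for $t$ moves, and follows a shortest path to $x_h$. If chance spoils this, he stops. Stage $h$ takes at most $t+2N$ moves. By (1), it succeeds with some probability $s_h\ge\xi^{\kappa_h}$, and then it takes at least $t$ moves. Let $T$ be the time at which he stops or completes stage $j$.

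The process $Y_s=(P^{\max\{mt-s,0\}}y)(X_s)$ is a supermartingale with $Y_0=z(x_0)$ and $Y_s\ge z(X_s)$. If all stages succeed, then $T\ge mt$ and $Y_T=z(x_j)+w(x_j)$. Optional stopping and (2) yield
$$s_1\cdots s_j\,w(x_j)\ \le\ A\ \le\ \sum_{h=1}^j s_1\cdots s_{h-1}\,(t+2N)\operatorname{sl}(E_h).$$
So some $h$ satisfies $\operatorname{sl}(E_h)\ge s_h\cdots s_j\,w(x_j)/(M(t+2N))$. For large $t$, this implies (R3).

2.) Fix a starting vertex and a strategy. Among the $N+1$ indices $m,m+J,\dots,M$, let $n$ be the first such that $X_{nt}=X_{jt}$ for an earlier index $j$ in this list. Let $T\le Mt$ be the minimum of $nt$ and the time of the first visit to $D=\{v\mid w(v)=0\}$. We claim that $\mathbb E\,w(X_T)\le A$.

Partition the event $w(X_T)>0$ according to $n$, $j$, the vertices $x_h=X_{ht}$ for $h\le j$, and the sets $E_h$ of actions used between times $(h-1)t$ and $ht$ for $h\le j$. The number of parts is bounded independently of $t$.

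Consider a part $F$ of positive probability. For $t\ge N$, its data form an itinerary, so (R3) provides an index $h$. Let $F_h$ be the event that the first $ht$ moves avoid $D$ and produce $x_0,E_1,\dots,E_h,x_h$. On $F_h$, we have $T\ge ht$ and every action in $E_h$ is used. Hence $A\ge\Pr(F_h)\operatorname{sl}(E_h)$.

By (R2), the play reaches $D$ within $N$ moves with probability at least $p^N$, from every vertex and under every strategy. On $F$, it avoids $D$ for at least $Jt$ moves after time $jt$. Therefore
$$\Pr(F)\le\Pr(F_h)\,S_{h+1}(t)\cdots S_j(t)\,(p/16)^t .$$
Combining this with (R3) and (1) gives
$$\Pr(F)\,w(x_j)\ \le\ A\,\xi^{-2-\kappa_h}(p/16)^t\ \le\ 2^{-t}A.$$
Summing over the parts proves the claim for large $t$.

As $y(X_s)$ is a supermartingale, we obtain
$$\mathbb E\,y(X_{Mt})\le\mathbb E\,y(X_T)=z(X_0)-A+\mathbb E\,w(X_T)\le z(X_0).$$
Maximizing over the strategies yields $P^{Mt}y\le z$. ∎

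*Proof of Theorem 2.* Assume $C\ne\emptyset$, fix $m\ge N+2$, and let $M=m+NJ$. A *certificate* for $\xi$ consists of a potential $y^0$, vectors $y^i,z^i\in[0,1]^V$, and policies $\pi_i$ for $1\le i\le m$, such that
$$P_{\pi_i}y^{i-1}\le y^{i-1},\qquad(\xi,y^{i-1},z^i)\in\mathcal R_{\pi_i},\qquad z^i\le y^i .$$
Certificates exist, as all vectors may be taken equal. Let $\tilde\eta(\xi)$ be the infimum of $\max_{v\in C}(By^m-y^0)(v)$ over all certificates. This is a semialgebraic function with values in $[0,1]$ and a computable definition. We claim that, for large $t$,
$$\eta_{mMt}\ \le\ \tilde\eta(2^{-t})\ \le\ \eta_{(m-N-1)mt}.\tag{3}$$

For the first inequality, Lemma 3 gives $\bar B^{Mt}y^{i-1}\le P_{\pi_i}^{Mt}y^{i-1}\le y^i$ in every certificate. So $\bar B^{mMt}y^0\le y^m$.

For the second, let $y$ be an optimal potential for $d=(m-N-1)mt$, and let $y_s=\bar B^sy$. This sequence is non-increasing, and it is constant on $C$. At each vertex of Player $O$, the operator $\bar B$ therefore compares constants with at most one non-increasing number. So there are policies realizing the steps from $y_s$ to $y_{s+1}$ that change at most once per vertex.

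Hence, for large $t$, we can split the $d$ steps into exactly $m$ non-empty intervals, each of length at most $mt$ and each with a constant policy $\pi_i$. Let $y^0,\dots,y^m$ be the vectors $y_s$ at their endpoints, and let $z^i=P_{\pi_i}^{mt}y^{i-1}\le y^i$. By Lemma 3, this is a certificate, which proves (3).

By (3), $\tilde\eta$ vanishes near $0$ if and only if some $\eta_d$ is zero. Otherwise $\tilde\eta(\xi)=\Theta(\xi^r)$ for a computable rational $r$. Since $\eta_d$ is monotone, all limit points of $\frac1d\log\frac1{\eta_d}$ then lie in
$$\left[\frac{r}{m(m+NJ)},\ \frac{r}{m(m-N-1)}\right].$$
If $r=0$, then $\theta=0$. Otherwise the ratio of the endpoints tends to one as $m\to\infty$. ∎

We write $\theta(X)$ and $\eta_d(X)$ for these quantities in a non-empty subarena $X$.

### 4.2 Winning with Probability Close to One

A number is *critical* if it equals $1/\theta(X)$ for a subarena $X$ with $0<\theta(X)<\infty$. Fix a real $b>0$ above all critical numbers. We treat the following *regimes* in parallel.

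- In regime $\mathrm{bd}$, let $\Phi=\Phi_{\rm bd}$. Every deadline is *admissible*.
- In regime $c$, for a non-critical $c\in[0,\infty]$, let $\Phi=\Phi_c$. A deadline is *admissible* if it is unbounded and has rate at least $\min\{c,b\}$.

We define by induction on its size when a subarena $Z$ is *lost*. Traps, successors, and attractors refer to $Z$. A non-empty set $X\subseteq Z$ is a *threat* in each of the following cases:

- (T1) The largest color in $Z$ is odd, and $X$ is the set of vertices of this color.
- (T2) $X\ne Z$ is a lost $O$-trap.
- (T3) The regime is $c$, and $X$ is an $O$-trap with $c<1/\theta(X)$.
- (T4) The regime is $\mathrm{bd}$, and $X$ contains no checkpoint, all successors of its vertices of Player $O$, and some successor of each of its other vertices.

Then $Z$ is lost if it is empty or has a threat $X$ such that $Z\setminus\operatorname{Attr}_I(X)$ is lost. This is decidable in regime $\mathrm{bd}$. By Theorem 2, it is also decidable in regime $c$ if $c$ is rational or infinite.

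**Lemma 4.** *In a lost subarena, Player $I$ can ensure from every vertex that $\mathrm{Par}\cap\Phi$ has probability zero.*

*Proof.* We use induction. First, consider a threat $X$ of type (T3). Inside $X$, Player $I$ plays in stages $d=1,2,\dots$, where stage $d$ consists of $d$ attempts from Lemma 2.2. Almost surely, all but finitely many stages succeed. Stage $d+1$ ends by time $2^{(\theta(X)+o(1))d}$. So almost surely $\liminf\operatorname{gap}_n/\log n\ge1/\theta(X)>c$.

Now let $X$ be any threat witnessing that $Z$ is lost. Outside $\operatorname{Attr}_I(X)$, Player $I$ uses the strategy given by induction, restarting it at each entry. By prefix independence, he almost surely wins the plays that eventually remain there. In $\operatorname{Attr}_I(X)\setminus X$ he attracts to $X$, so almost all other plays visit $X$ infinitely often.

In case (T1), these plays violate $\mathrm{Par}$. In cases (T2) and (T3), he keeps the play in $X$ once it is there, and wins almost surely. In case (T4), he picks successors in $X$ whenever the play is in $X$. Each visit to $X$ is then followed by $n$ moves inside $X$ with probability at least $p^n$, so the gaps are almost surely unbounded. ∎

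The strategies of Player $O$ are all built from the following construction.

**Excursions.** Let $T\subseteq Z$. Suppose that every non-empty $O$-trap $X$ of $Z$ disjoint from $T$ comes with a vertex $\operatorname{home}(X)\in X$ and a strategy for Player $O$ in $X$ from that vertex. Put $Z_0=Z$ and $T_0=T$. Let $Z_{i+1}=Z_i\setminus\operatorname{Attr}_O(T_i)$, with the attractor taken in $Z_i$, and let $T_{i+1}=\{\operatorname{home}(Z_{i+1})\}$ as long as $Z_{i+1}\neq\emptyset$. Order the vertices first by the largest $i$ with $v\in Z_i$, and then by the step at which they enter the attractor of $T_i$.

An *excursion* may start anywhere and repeats the following.

- In $T$, it ends.
- At $\operatorname{home}(Z_i)$, it begins a *stay*: Player $O$ follows the given strategy until Player $I$ leaves $Z_i$.
- Elsewhere, it makes one *walking move*, in which Player $O$ picks a smaller successor if it is her turn. If the move does not lead to a smaller vertex, the excursion is *aborted*.

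A finite stay ends at a vertex smaller than its home. A walking move of Player $I$ always leads to a smaller vertex, and one of chance does so with probability at least $p$. Consequently, an excursion has at most $N$ stays and $N$ walking moves. With probability at least $p^N$ it is not aborted, and then it ends in $T$ or has an infinite stay.

**Lemma 5.** *Let $\ell$ be an unbounded deadline such that every non-empty $O$-trap $X$ of $Z$ satisfies $\theta(X)=\infty$ or $\operatorname{rate}(\ell)>1/\theta(X)$. For every $\epsilon>0$ there is a $K$ such that Player $O$ can meet $\ell+K$ in $Z$ with probability at least $1-\epsilon$, from every vertex.*

*Proof.* Let $n_j$ be the number of $n$ with $\ell(n)\le j$, and let $d_j=j-N\lceil\sqrt j\rceil-1$. We have $n_j=O(2^{j/c'})$ whenever $0<c'<\operatorname{rate}(\ell)$. By Theorem 2, there is thus a $\gamma>0$ such that $n_j\,\eta_{d_j}(X)\le2^{-\gamma j}$ for all large $j$ and all non-empty $O$-traps $X$. Each of these traps contains a checkpoint, since its exponent is positive.

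Player $O$ plays in *epochs*. An epoch starting at time $n$ has index $j=\ell(n)+K$, and it ends at the first checkpoint at which $\ell+K$ exceeds $j$. During the epoch she performs excursions with $T=\emptyset$, using the checkpoints and strategies from Lemma 2.1 for $d_j$.

The epoch *fails* if its first $\lceil\sqrt j\rceil$ excursions are all aborted, or if a stay in one of them has a $d_j$-long leg among its first $n_j$ legs. This has probability at most
$$(1-p^N)^{\sqrt j}+N\lceil\sqrt j\rceil\,2^{-\gamma j}.$$
The indices are at least $K$ and strictly increase. So for large $K$, the probability that some epoch fails is at most $\epsilon$.

Consider an epoch that does not fail. At most $n_j$ legs start in it, and every stay starts at a checkpoint. So its first position and each of its checkpoints are followed by a checkpoint after at most $d_j+1$ moves of a stay and $N\lceil\sqrt j\rceil$ walking moves. These are $j$ moves in total, as required. ∎

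In regime $c$, a *core* of $Z$ is a vertex $v$ such that $W_v(\ell)=1$ in $Z$ for every admissible $\ell$. In regime $\mathrm{bd}$ we ask for more: from a core, Player $O$ has a strategy in $Z$ that satisfies $\mathrm{Par}$ almost surely and meets some constant deadline surely.

**Lemma 6.** *Every subarena $Z$ that is not lost has a core.*

*Proof.* We use induction. If $Z$ has a threat $X$, then $Z\setminus\operatorname{Attr}_I(X)$ is not lost and so has a core. As this set is an $I$-trap, that vertex is a core of $Z$.

So assume that there is no threat. Then the largest color in $Z$ is even. Let $T$ be the set of its vertices. No non-empty $O$-trap disjoint from $T$ is lost, so each has a core, which we take as its home.

*Regime* $\mathrm{bd}$. As (T4) does not apply, Player $O$ can force a checkpoint within $N$ moves from every vertex, even if chance plays against her. She alternates between an excursion, using the strategies of the cores, and forcing a checkpoint in at least one move. This surely meets a constant deadline. Almost every play with an infinite stay is in $\mathrm{Par}$. The other plays have infinitely many excursions, so almost all of them visit $T$ infinitely often.

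*Regime $c$.* Every non-empty $O$-trap of $Z$ contains a checkpoint, for otherwise it would be lost by (T1) and be a threat. So in every non-empty $O$-trap $X$, the attractor of the checkpoints for Player $O$ is all of $X$. The potential that vanishes on all checkpoints shows $\eta_d(X)\le(1-p^N)^{\lfloor d/N\rfloor}$, and hence $\theta(X)>0$. Since (T3) does not apply and $c$ is not critical, $\theta(X)=\infty$ or $\min\{c,b\}>1/\theta(X)$. Thus Lemma 5 applies to every admissible deadline.

Let $\ell$ be admissible and let $\epsilon>0$. The deadline $\ell'=\ell-\lfloor\sqrt\ell\rfloor$ is admissible as well. For each $j\ge0$, let $\epsilon_j=\epsilon\,2^{-j-1}/(N+1)$. Choose a constant $K_j$ and the following strategies, each of which fails with probability at most $\epsilon_j$:

- from each home, a strategy in its trap for satisfying $\mathrm{Par}$ and meeting $\ell'+K_j$;
- from each vertex, a *holding* strategy in $Z$ for meeting $\ell'+K_j$.

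Put $K_j'=(N+2)(\ell'(0)+K_j+1)$. Player $O$ plays in periods $j=0,1,\dots$, using the strategies for $j$ in period $j$. She performs one excursion. Then she holds for at least one move, until she is at a checkpoint at a time $n$ with $\lfloor\sqrt{\ell(n)}\rfloor\ge K'_{j+1}$.

A period invokes at most $N+1$ strategies. So with probability at least $1-\epsilon$, no strategy misses its deadline while in use, and an infinite stay, if there is one, satisfies $\mathrm{Par}$.

In that event, consider a position $n$ in period $j$. Until the next checkpoint, the current strategy makes at most $\ell'(n)+K_j$ moves, each later one makes at most $\ell'(0)+K_j$, and there are at most $N$ walking moves. The total is at most $\ell'(n)+K'_j$, which is at most $\ell(n)$ if $j\ge1$. So the play meets $\ell+K_0'$. If it has no infinite stay, it has infinitely many periods, and almost all such plays visit $T$ infinitely often. ∎

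### 4.3 From Cores to Values

**Theorem 3.** *In every regime, the vector $x(v)=\operatorname{val}_v(\mathrm{Par}\cap\Phi)$ is rational. It is determined by, and computable from, the arena and its family of lost subarenas. Every admissible deadline $\ell$ satisfies $W(\ell)\ge x$.*

*Proof.* Let $H$ be defined like $B$, but with Player $O$ maximizing and Player $I$ minimizing. A *$P$-exit* of a subarena is the target of an edge of Player $P$ that leaves it. We call a vector $u\in[0,1]^V$

- a *lower solution* if $u\le Hu$, and every non-empty lost subarena on which $u$ has a constant value $r>0$ has an $O$-exit with $u\ge r$;
- an *upper solution* if $u\ge Hu$, and every non-lost subarena on which $u$ has a constant value $r<1$ has an $I$-exit with $u\le r$.

First, every lower solution $u$ lies below every upper solution $u'$. Suppose not. Among the vertices maximizing $u-u'$, let $Z$ consist of those that maximize $u$. On $Z$, the vectors have constant values $r>r'$. The inequalities $u\le Hu$ and $u'\ge Hu'$ imply the following for $v\in Z$.

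- If $v$ belongs to chance, all its successors maximize $u-u'$, and then all of them lie in $Z$.
- If $v$ belongs to Player $O$, all successors have $u'\le r'$. Some successor has $u\ge r$, and every such successor lies in $Z$.
- If $v$ belongs to Player $I$, all successors have $u\ge r$. Some successor has $u'\le r'$, and every such successor lies in $Z$.

So $Z$ is a subarena whose $O$-exits have $u<r$ and whose $I$-exits have $u'>r'$. It can be neither lost nor non-lost, a contradiction.

Second, $x$ is a lower solution. Prefix independence gives $x\le Hx$. Suppose $x$ has value $r>0$ on a non-empty lost subarena and smaller values at all its $O$-exits. Player $I$ follows Lemma 4 until Player $O$ leaves, and then responds almost optimally. This keeps her winning probability below a constant smaller than $r$, a contradiction.

Third, $W(\ell)$ is an upper solution for admissible $\ell$. Prepending a move to a play that meets $\ell+K$ yields one that meets $\ell+K+1$. So $W(\ell)\ge HW(\ell)$. Suppose $W(\ell)$ has value $r<1$ on a non-lost subarena and is at least $r'\in(r,1]$ at all its $I$-exits. From a core, Player $O$ follows a strategy for some $\ell+K$ that fails with probability at most $\epsilon$. If Player $I$ leaves, she switches to an $\epsilon$-optimal strategy for some $\ell+K'$. With probability at least $(1-\epsilon)(r'-\epsilon)$, the play is in $\mathrm{Par}$ and meets $\ell+K+\ell(0)+K'$. For small $\epsilon$ this exceeds $r$, a contradiction.

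Hence $x\le W(\ell)$. Take $\ell=0$ in regime $\mathrm{bd}$, and an unbounded $\ell$ of rate $\min\{c,b\}$ in regime $c$. Then every play meeting some $\ell+K$ lies in $\Phi$, so $W(\ell)=x$. Thus $x$ is the unique vector that is both a lower and an upper solution. This property is a Boolean combination of rational linear inequalities, so $x$ is rational and computable. ∎

### 4.4 Returning to Delay Games

The number of steps obtained from $G_k$ could grow with $k$. The next lemma bounds it for the delay game itself.

**Lemma 7.** *From a stochastic delay game one can compute a finite set of rationals that contains $\operatorname{Val}(g)$ for every $g$ with bounded increments.*

*Proof.* Fix $g$. For non-empty $S\subseteq Q$, let $U(S)$ be the limit value if Player $O$ also picks an initial state from $S$ together with her first letter. This is monotone in $S$. Let $Sa$ be the set of successors of $S$ under input $a$ and any output.

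For a strategy $\tau$ with lookahead $g+K$ and $u\in\Sigma_I^*$, let $X(u)$ be the set of states reachable on $u$ by runs that agree with all choices $\tau$ has had to make after seeing $u$. Then $X(ua)\subseteq X(u)a$. As $g(|u|+n)-g(n)$ is bounded in $n$, the guarantee of $\tau$ after $u$ is at most $U(X(u))$. Conversely, by increasing $K$, Player $O$ can first choose a state in $X(u)$ and then fill in her missing outputs. In particular,
$$U(S)=\min_{D\text{ die}}\ \sum_{a\in D}\mu(a)\,U(Sa).$$

Let $r\in(0,1)$ be a value of $U$. We claim that some $S$ with $U(S)=r$ has a minimizing die with a face $a$ such that $U(Sa)\ne r$.

Suppose not. Let $r^-$ be the largest value of $U$ below $r$, or $0$ if there is none. Take a set of value $r$ and a strategy $\tau$ for it with guarantee above $r^-$. Call $u$ *level* if $U(X(u'))=r$ for all its prefixes $u'$. Call a strategy of Player $I$ *tame* if after every level word $u$ it picks a die that is minimizing for $X(u)$. For level $u$, let $e(u)$ be the infimum, over the tame strategies continuing from $u$, of the probability that $\tau$ wins and all prefixes are level.

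If a tame play ceases to be level, then $U(X(u))$ drops to at most $r^-$. So $e(\varepsilon)>0$, and $s=\sup_ue(u)$ is positive.

We show $s=1$. Otherwise, pick $s'>s$ with $s'^2<s$. From any level $u$, Player $I$ follows a tame strategy that keeps the probability of the above event below $s'$. At a large time, he restarts in the same way if its conditional probability exceeds $1/2$. By Lévy's zero-one law, this shows $e(u)\le s'^2$, contradicting the definition of $s$.

Now take a level $u$ with $e(u)$ close to one. From $X(u)$, Player $O$ continues $\tau$ until Player $I$ picks a non-minimizing die after a level word $u'$. If it shows $a$, she switches to an almost optimal strategy for $X(u')a$. This costs only constant additional lookahead. For some fixed $\gamma>0$, every such die gives her an expected value of at least $r+\gamma$. The probability that she switches or wins with $\tau$ is at least $e(u)$. So $U(X(u))\ge e(u)\min\{1,r+\gamma\}>r$, a contradiction. This proves the claim.

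Thus every value of $U$ in $(0,1)$ is the average, under some die, of values of which at least one is larger. This defines a Markov chain on the values, with $0$ and $1$ absorbing, which is absorbed almost surely. Each value is its own probability of absorption in $1$. There are only finitely many chains with at most $2^{|Q|}+2$ states whose transitions are given by dice, and their absorption probabilities are computable rationals. ∎

*Proof of Theorem 1.* Let $x_k(\mathrm{bd})$ and $x_k(c)$ be the values from Theorem 3 at the initial vertex of $G_k$. Lemma 1 and Theorem 3 show that $\operatorname{Val}(g)=x_1(\mathrm{bd})=:v_{\rm bd}$ for bounded $g$. For unbounded $g$ and non-critical $c',c''$, they show
$$x_k(c')\le\operatorname{Val}(g)\le x_k(c'')\quad\text{if}\quad c'\le\frac{3\operatorname{rate}(g)}{k+1}\ \text{ and }\ \frac{3\operatorname{rate}(g)}{k}\le c''.\tag{4}$$
As $0$ and $\infty$ are not critical, $v_0:=x_k(0)$ and $v_{\max}:=x_k(\infty)$ are independent of $k$. They are the limit values of the unbounded lookahead functions of rate $0$ and $\infty$. All three numbers are computable, and $v_{\rm bd}\le v_0$.

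The function $x_k$ is non-decreasing. On each interval of finite non-critical numbers the lost subarenas do not change, so $x_k$ is constant there. Moreover $x_k(\infty)\le W_{v_I}(\ell)\le x_k(b)$ for a deadline $\ell$ of rate $b$.

For a rational $r\in(v_0,v_{\max}]$, the number $\gamma_k=\inf\{c\text{ non-critical}\mid x_k(c)\ge r\}$ therefore lies in $(0,\infty)$. It can be approximated to any precision, since we can enumerate the non-critical rationals by Theorem 2 and evaluate $x_k$ on them.

By (4), an unbounded $g$ has $\operatorname{Val}(g)<r$ if its rate lies below the interval
$$[\,k\gamma_k/3,\ (k+1)\gamma_k/3\,],$$
and $\operatorname{Val}(g)\ge r$ if its rate lies above. So these intervals intersect pairwise, and they shrink to a common point $c(r)\in(0,\infty)$ that can be approximated to any precision. We obtain
$$\operatorname{rate}(g)<c(r)\Rightarrow\operatorname{Val}(g)<r,\qquad\operatorname{rate}(g)>c(r)\Rightarrow\operatorname{Val}(g)\ge r.\tag{5}$$

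By Lemma 7, the non-decreasing function $c\mapsto\operatorname{Val}(\lfloor c\log(n+1)\rfloor)$ on $(0,\infty)$ takes finitely many values, all rational. By (4), it equals $v_0$ for small $c$ and $v_{\max}$ for large $c$. Let $v_0<\dots<v_m=v_{\max}$ be the values it takes on intervals of positive length, and let $c_1<\dots<c_m$ separate these intervals. Then $c(r)=c_i$ for every rational $r\in(v_{i-1},v_i]$. Item 2 now follows from (5) and from $v_0\le\operatorname{Val}(g)\le v_m$.

Finally, let $c>0$ be a rational that is not a threshold. Compare it with $c(r)$ for each $r\in(v_0,v_m]$ in the set from Lemma 7. The limit value at rate $c$ is the largest such $r$ with $c(r)<c$, or $v_0$ if there is none. ∎

## 5 Discussion

Let us return to finite-state strategies. A *delay-aware* strategy in the sense of [22] reads blocks of a fixed length with a finite automaton. It computes each output block from the current state, the corresponding input block, and the following one.

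The arena $G_1$ suggests a variant. A *self-timed* strategy is a finite automaton over $\Sigma_I$ in which some transitions close the current block. At such a transition, it answers the previously closed block, as a function of that block and the transition. As in [22], we count only the states of the automaton, not the buffer.

**Corollary 1.** *In every stochastic delay game, the following hold.*

1. *The supremum of the guarantees of the delay-aware finite-state strategies, over all block lengths, is $v_{\rm bd}$.*
2. *The supremum of the guarantees of all strategies, over all lookahead functions, is $v_m$. It is the limit value of $\lfloor c\log(n+1)\rfloor$ for all sufficiently large $c$.*
3. *Some self-timed strategy with exponentially many states guarantees $v_m$. The probability that it has not answered position $i$ after $i+t$ letters decays exponentially in $t$, uniformly in $i$ and in the strategy of Player $I$.*

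*Furthermore, deciding whether $v_m=1$ is ExpTime-complete.*

*Proof.* We use two facts about stochastic parity games with $N$ vertices and $\kappa$ colors. Player $O$ has a positional strategy that is optimal from every vertex [7], and the vertices of value one can be computed in time $N^{O(\kappa)}$ [6].

1.) Delay-aware strategies have bounded lookahead. Conversely, the game with constant lookahead $d$ is a finite stochastic parity game whose vertices store a state and the buffer. An optimal positional strategy is a finite transducer, which a delay-aware strategy with block length $d+1$ can simulate.

2.) This follows from Theorem 1, since $\operatorname{Val}$ is monotone.

3.) As $\Phi_\infty$ contains all plays, $v_m$ is the value of $\mathrm{Par}$ in $G_1$, which has exponential size. Take an optimal positional strategy and change it to cut at all her vertices of value zero. It remains optimal, and it is self-timed.

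Against it, Player $I$ cannot surely keep the play in a non-empty set without checkpoints. Such a set would consist of vertices of value zero and would contain a vertex of Player $O$, where she cuts. So a checkpoint is always reached within $N$ moves with probability at least $p^N$. Each position is answered at the second cut that follows it.

Finally, $v_m=1$ can be decided in exponential time by solving $G_1$. If all dice have one face, the question is whether Player $O$ wins for some delay function, which is ExpTime-hard [15]. ∎

The table compares the kinds of lookahead.

| Lookahead | Limit value | Example 1 | Example 2 |
|---|---|---|---|
| bounded | $v_{\rm bd}$ | 0 | 0 |
| unbounded, rate below all thresholds | $v_0$ | 0 | 1 |
| unbounded, rate above all thresholds | $v_m$ | 1 | 1 |

In both examples, every delay-aware finite-state strategy has guarantee zero, while a self-timed one wins almost surely. Finitely many states are thus still enough in the presence of chance, provided the block length is allowed to vary.

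## 6 Conclusion

We have determined the limit value of lookahead in ω-regular delay games whose input is generated by an adversary together with chance, for all lookahead functions except those whose rate is one of finitely many thresholds. Two features of the lookahead matter: whether it is bounded, and how it compares with $\log n$.

Several questions remain. At a threshold, Example 1 suggests a criterion in terms of the convergence of a series, which our approximation by $G_k$ is too coarse to detect. We approximate thresholds but do not decide whether two of them coincide, so we do not compute the number $m$ of steps. We also give no complexity bound for the approximation. Finally, our reduction relies on Player $O$ seeing the random outcomes in her lookahead. Games in which chance also moves after she has committed to her answer are not covered.
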